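\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\EE}{\mathbb E}
\newcommand{\T}{{\sf T}}
\renewcommand{\H}{{\sf H}}
\newcommand{\eS}{\varepsilon_S}
\newcommand{\eB}{\varepsilon_B}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Two-way kernel matrix puncturing:\\ a short proof by constant pivots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short and elementary proof of the deterministic equivalent found by Couillet, Chatelain and Le Bihan for the resolvent of the punctured kernel $K=\frac1p[(X\odot S)^\H(X\odot S)]\odot B$, where $X$ is a low rank signal in Gaussian noise and $S,B$ are Bernoulli masks. We reveal a linearization of $K$ one column at a time and adjust its diagonal so that every new pivot of Gaussian elimination takes the same prescribed value. The inverse is then a martingale up to an explicit drift. This one fact shows both that the inverse is nearly deterministic and that the adjustment is negligible. With a positive pivot, the same recursion locates the right edge of the spectrum and yields a complete proof of the phase transition for eigenvalues and eigenvectors. When the data are punctured, the original argument uses a delocalization condition on the signal without stating it. We show that the deterministic equivalent holds if and only if this condition does.
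\end{abstract}

\section{Introduction}

Principal component analysis (PCA) and spectral clustering extract a few eigenvectors from a Gram matrix which may be too large to compute or to store. A simple remedy is to discard entries at random. \citet{couillet2021} do so twice, with a mask $S$ on the data $X\in\mathbb C^{p\times n}$ and a mask $B$ on their Gram matrix, which gives
\begin{align}\label{eq:K}
K=\left\{\frac1p(X\odot S)^\H(X\odot S)\right\}\odot B .
\end{align}
Their main theorem is a deterministic equivalent for the resolvent of $K$ as $n,p\to\infty$. From it they derive the signal strength beyond which the dominant eigenvectors of $K$ are informative.

\medskip

Several neighboring models have been analyzed. \citet{zarrouk2020} use the mask $B$ alone, \citet{lebeau2022} use a banded mask, and \citet{cheng2026} study spiked covariance matrices with missing observations. \citet{liao2021} sparsify the Gram matrix by an entrywise nonlinearity, and the norm of such nonlinear kernels is obtained by a moment method in \citep{fan2019}. For sample covariance matrices without a mask $B$, concentration of quadratic forms even gives an anisotropic local law \citep{ma2026}.

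For the model \eqref{eq:K} itself, the only proof we know of is the original one. It splits the resolvent identity into four terms and applies Stein's lemma to those containing noise. It then removes rows of $X$, controls variances by the Nash--Poincar\'e inequality, and closes the equations by repeating the calculation with an auxiliary mask. Several of the error estimates are only sketched, and the separation of the spikes from the bulk is assumed.

\medskip

The present article takes a different route. In the usual Schur complement method, the pivot attached to a column depends on the resolvent of the other columns. This feedback produces an approximate fixed-point equation, whose stability must then be established. We \emph{prescribe the pivots and let the diagonal entries adapt}. There is no feedback any more: the inverse moves by centered increments, and we check afterwards that the diagonal entries are close to the true ones.

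This construction has two close precedents. The first is the method of characteristics \citep{pastur1972}, in the form of \citet{vonsoosten2019}, where moving the spectral parameter keeps the resolvent of a matrix diffusion nearly constant. The second is the barrier method \citep{batson2012,srivastava2013}, where a shift compensates each rank-one update, and which \citet{chafai2018} pushed to the sharp edges of sample covariance matrices. Our compensating shift comes from these works. The prescribed pivots are, to our knowledge, the new ingredient.

\medskip

The contributions are the following:
\begin{enumerate}
\item we prove the deterministic equivalent (Theorem~\ref{th:Q}) by one martingale estimate, with no Gaussian calculus, no removal of rows or columns, and no stability analysis;
\item we prove the phase transition (Theorem~\ref{th:spikes}) above, at and below the threshold, the absence of outliers coming from the same recursion;
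\item we show that the one hypothesis added to the original statement is necessary (Theorem~\ref{th:nec}), so that the deterministic equivalent is proved in every case where it is true.
\end{enumerate}

\noindent{\bf Supplementary material.} Complete proofs follow the references. Sections~\ref{sec:rationale} and~\ref{sec:proof1} contain the whole proof of Theorem~\ref{th:Q}.

\section{The two-way puncturing model}

\subsection{Abstract model}

The first three assumptions are those of \citet{couillet2021}.\footnote{The proofs apply unchanged to real data. A random $P$ independent of $(Z,S,B)$ is handled by conditioning. We normalize $L^\H L$ by $n$, as in the main text of that paper.}

\begin{assumption}[Data model]\label{ass:model}
$X=Z+P$, where $Z$ has independent $\mathcal{CN}(0,1)$ entries and $P$ is deterministic of fixed rank $k$.
\end{assumption}

\begin{assumption}[Puncturing matrices]\label{ass:masks}
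Fix $\eS,\eB\in(0,1]$ and $b\in\{0,1\}$. The entries of $S\in\{0,1\}^{p\times n}$ are Bernoulli with mean $\eS$. The matrix $B\in\{0,1\}^{n\times n}$ is symmetric, its diagonal entries equal $b$, and its entries above the diagonal are Bernoulli with mean $\eB$. All these variables and $Z$ are independent.
\end{assumption}

\begin{assumption}[Large $p,n$ asymptotics]\label{ass:asymp}
As $n\to\infty$, $p/n\to c_0\in(0,\infty)$, and $P=LV^\H$ with
\begin{align*}
V^\H V=I_k,\qquad \frac1nL^\H L\to\mathcal L,\qquad \sqrt n\max_{i,j}|V_{ij}|^2\to0 .
\end{align*}
\end{assumption}

The fourth assumption concerns the rows $L_{l,\cdot}$ of $L$. It is void when $\eS=1$.

\begin{assumption}[No dominant feature]\label{ass:L}
$(1-\eS)\max_{l\le p}\frac1n\|L_{l,\cdot}\|^2\to0$.
\end{assumption}

The original proof needs this condition when it discards $p^{-1/2}P\odot(S-\EE S)$ as small in operator norm.

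\subsection{PCA and spectral clustering}

In the PCA setting of \citet{couillet2021}, the rows of $L$ are Gaussian vectors with bounded covariance. Their squared norms are uniformly $O(\log n)$, and Assumption~\ref{ass:L} holds almost surely. For the clustering of a Gaussian mixture with $\eS<1$, the assumption says that the largest coordinate of each class mean tends to zero.

\section{Main results}

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K$, with orthonormal eigenvectors $\hat v_1,\dots,\hat v_n$, and let $Q(z)=(K-zI_n)^{-1}$. We write $A\leftrightarrow A'$ if $u(A-A')\to0$ almost surely for every deterministic sequence of linear functionals $u$ that is bounded with respect to the operator norm $\|\cdot\|$. Equivalently, $\tr\Theta(A-A')\to0$ almost surely for every deterministic $\Theta$ of bounded nuclear norm. This covers normalized traces and bilinear forms.

\subsection{Limiting spectral behavior}

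\begin{theorem}[Deterministic equivalent; Theorem~1 of \citealp{couillet2021}]\label{th:Q}
Let Assumptions~\ref{ass:model}--\ref{ass:L} hold. There is a unique probability measure $\nu$ whose Stieltjes transform $m$ satisfies
\begin{align}\label{eq:m}
z=\eS b-\frac1{m(z)}-c_0^{-1}\eB\eS^2m(z)+\frac{c_0^{-2}\eB^3\eS^3m(z)^2}{1+c_0^{-1}\eB\eS m(z)} .
\end{align}
For every $z\in\mathbb C$, real or not, whose distance to the spectrum of $K$ has a positive lower limit,
\begin{align}\label{eq:Qbar}
Q(z)\leftrightarrow\bar Q(z)\equiv m(z)\left[I_n+\frac{c_0^{-1}\eS^2\eB m(z)}{1+c_0^{-1}\eB\eS m(z)}V\mathcal LV^\H\right]^{-1}.
\end{align}
\end{theorem}

Taking normalized traces shows that $\frac1n\sum_i\delta_{\lambda_i}\to\nu$ weakly, almost surely.

\begin{remark}[Reading the equation from right to left]
Equation~\eqref{eq:m} is implicit in $m$ but explicit in $z$. The proof uses it in the explicit direction. We choose the value of $m$ first, take $-1/m$ as the pivot, and read the corresponding $z$ off the diagonal of the resulting matrix.
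\end{remark}

\subsection{Phase transition and dominant eigenvectors}

Let $\ell_1>\dots>\ell_{\bar k}$ be the distinct eigenvalues of $\mathcal L$, with multiplicities $L_i$ and spectral projectors $\Pi_i$. Let $\mathcal J_i$ be the set of indices $j$ with $L_1+\dots+L_{i-1}<j\le L_1+\dots+L_i$, and let $\hat{\mathcal V}_i=[\hat v_j]_{j\in\mathcal J_i}$.

\begin{theorem}[Phase transition; Theorem~2 of \citealp{couillet2021}]\label{th:spikes}
Let Assumptions~\ref{ass:model}--\ref{ass:L} hold. Set
\begin{align*}
F(t)&=t^4+\frac2{\eS}t^3+\frac1{\eS^2}\left(1-\frac{c_0}{\eB}\right)t^2-\frac{2c_0}{\eS^3}t-\frac{c_0}{\eS^4},\\
G(t)&=\eS b+c_0^{-1}\eB\eS(1+\eS t)+\frac{\eS}{1+\eS t}+\frac{\eB}{t(1+\eS t)},
\end{align*}
and let $\Gamma$ be the largest real root of $F$. For $j\in\mathcal J_i$, $\lambda_j\to\rho_i\equiv G(\max\{\ell_i,\Gamma\})$ almost surely. Moreover,
\begin{align*}
\hat{\mathcal V}_i\hat{\mathcal V}_i^\H\leftrightarrow\zeta_iV\Pi_iV^\H,\qquad
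\zeta_i=\begin{cases}\dfrac{\eS^3F(\ell_i)}{\ell_i(1+\eS\ell_i)^3}&\text{if }\ell_i>\Gamma,\\[2mm] 0&\text{if }\ell_i\le\Gamma.\end{cases}
\end{align*}
\end{theorem}

If $L_i=1$ and $V\Pi_iV^\H=v_iv_i^\H$, the choice $\Theta=v_iv_i^\H$ gives $|v_i^\H\hat v_j|^2\to\zeta_i$ for the single index $j\in\mathcal J_i$.

\subsection{Necessity of Assumption~\ref{ass:L}}

\begin{theorem}[Converse]\label{th:nec}
Under Assumptions~\ref{ass:model}--\ref{ass:asymp}, if \eqref{eq:Qbar} holds for all nonreal $z$, then Assumption~\ref{ass:L} holds.
\end{theorem}

For example, two classes with means $\pm(1,0,\dots,0)^\T$ satisfy Assumptions~\ref{ass:model}--\ref{ass:asymp}, yet \eqref{eq:Qbar} fails for them whenever $\eS<1$. The mask then erases the whole signal from some data points and leaves it intact in the others, so it cannot be replaced by its mean.

\section{Concluding remarks}

The recursion uses little about the model. Given the past, each new column is centered, its covariance is nearly a fixed diagonal matrix, and its quadratic forms concentrate. The masks only determine the two values on that diagonal, and Gaussianity serves only to provide tail bounds.

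As in the original work, $\eS$ and $\eB$ are fixed, so the truly sparse regime is not covered. Also, we exclude outliers only to the right of the limiting support, which is what Theorem~\ref{th:spikes} requires. This part of the argument relies on positive definiteness and does not address gaps within the support.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs}

\subsection{Rationale}\label{sec:rationale}

We first reduce $K$ to a noise matrix plus a term of bounded rank. As in \citep{couillet2021}, this is done by splitting each mask into its mean and a centered part. We then write the noise matrix as a Schur complement, a standard linearization \citep[see, e.g.,][]{knowles2017}, and run the recursion with constant pivots. Low rank algebra and analytic continuation finish the proof.

\paragraph{Tools.}
Write $\xi=O_q(\psi)$ if $\|\xi\|_{L^q}\le C_q\psi$ for every $q\ge2$, with $C_q$ independent of $n$ and of all indices. If polynomially many variables are $O_q(n^{-\gamma})$ for some $\gamma>0$, their maximum tends to zero almost surely, by Markov's inequality and the Borel--Cantelli lemma. Besides Hoeffding's inequality and the theorems of Helly and Vitali, we use three textbook facts. Here $\|\cdot\|_F$ is the Frobenius norm.
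\begin{itemize}
\item[(F1)] If $y$ has i.i.d.\ centered entries from a fixed law with all moments finite, and $A$ is deterministic, then $y^\H Ay-\EE[y^\H Ay]=O_q(\|A\|_F)$ \citep[Lemma~B.26]{bai2010}.
\item[(F2)] If $\xi_i=O_q(\psi_i)$ are martingale differences, then $\max_j|\sum_{i\le j}\xi_i|=O_q((\sum_i\psi_i^2)^{1/2})$. This is the inequality of \citet{burkholder1973} followed by Minkowski's.
\item[(F3)] A $p\times n$ matrix with i.i.d.\ centered entries from a fixed sub-Gaussian law has norm $O(\sqrt p+\sqrt n)$ with probability $1-O(e^{-n})$ \citep[Theorem~4.4.5]{vershynin2018}.
\end{itemize}

\paragraph{Notation.}
Let $\mathring S=S-\EE S$ and $\mathring B=B-\EE B$; the diagonal of $\mathring B$ is zero. Set $d=\eS(b-\eB)$, $\sigma=\eS^2\eB(1-\eB)$, and
\begin{gather*}
W=\frac{Z\odot S}{\sqrt p}=[w_1,\dots,w_n],\qquad M=\frac P{\sqrt p},\qquad Y=W+M\odot S,\qquad \tilde Y=W+\eS M,\\
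H=(W^\H W)\odot\mathring B,\qquad K_0=dI_n+H+\eB W^\H W,\qquad \tilde K=dI_n+H+\eB\tilde Y^\H\tilde Y .
\end{gather*}
Define two rational functions,
\begin{align*}
a(g)=\left(\eB^{-1}-c_0^{-1}\eS g\right)^{-1},\qquad \varphi(g)=d+g^{-1}+c_0^{-1}\sigma g+\eS a(g).
\end{align*}
With $x=c_0^{-1}\eS\eB g$ we have $a(g)=\eB(1+x+\frac{x^2}{1-x})$. Substituting this shows that \eqref{eq:m} is the equation $z=\varphi(-m(z))$.

Finally, let $W_j=[w_1,\dots,w_j]$ and consider the decreasing events
\begin{align*}
\Omega_j=\Big\{\|W_j\|\le\kappa,\ \max_{i\le j}\big|\|w_i\|^2-\eS\big|\le n^{-2/5}\Big\},
\end{align*}
with $\Omega_0$ the sure event. By (F1) and (F3), for a large enough constant $\kappa$, almost surely $\Omega_n$ holds for all large $n$.

\subsection{Proof of Theorem~\ref{th:Q}}\label{sec:proof1}

\subsubsection*{Step 1: separating signal and noise}

\begin{lemma}\label{lem:reduction}
Under Assumptions~\ref{ass:model}--\ref{ass:asymp}, $\|K-dI_n-H-\eB Y^\H Y\|\to0$ almost surely. If Assumption~\ref{ass:L} also holds, then $\|K-\tilde K\|\to0$ almost surely.
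\end{lemma}

\begin{proof}
Let $\Xi$ have $O(n)$ rows and independent centered entries with $|\Xi_{li}|\le\gamma_{li}$. With probability $1-O(n^{-2})$, Hoeffding's inequality gives $|[\Xi\Xi^\H]_{ll'}|^2\le\log^2n\sum_i\gamma_{li}^2\gamma_{l'i}^2$ for all $l\ne l'$. Bounding the off-diagonal part of $\Xi\Xi^\H$ by its Frobenius norm, we get
\begin{align}\label{eq:mask}
\|\Xi\|^2\le\max_l\|\gamma_{l,\cdot}\|^2+\log n\,\Big(\sum_i\|\gamma_{\cdot,i}\|^4\Big)^{1/2}.
\end{align}

Put $\omega_i=\|M_{\cdot,i}\|+n^{-1/2}\log n$. By Assumption~\ref{ass:asymp}, $\|M\|_F=O(1)$ and
\begin{align*}
\max_i\omega_i=O(n^{-1/4}),\qquad\sum_i\omega_i^2=O(\log^2n),\qquad\sum_i\omega_i^4=O(n^{-1/2}).
\end{align*}
Given $S$, the entry $[(M\odot S)^\H W]_{ij}$ is centered Gaussian with variance at most $\|M_{\cdot,i}\|^2/p$. Hence, almost surely for large $n$, the matrix $\Delta=Y^\H Y-W^\H W$ satisfies $|\Delta_{ij}|\le\omega_i\omega_j$ for all $i,j$. Since $B=\eB1_n1_n^\T+(b-\eB)I_n+\mathring B$,
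\begin{align*}
K=\eB Y^\H Y+(b-\eB)\diag(\|w_i\|^2+\Delta_{ii})+H+\Delta\odot\mathring B .
\end{align*}
The diagonal term is $dI_n+o(1)$. Given $Z$ and $S$, apply \eqref{eq:mask} to the upper triangular part of $\Delta\odot\mathring B$, with $\gamma_{ij}=\omega_i\omega_j$. This yields $\|\Delta\odot\mathring B\|^2=O(n^{-1/4}\log^3n)$ and proves the first claim.

For the second, apply \eqref{eq:mask} to $Y-\tilde Y=M\odot\mathring S$, which is zero if $\eS=1$. Its squared norm is at most $\frac1p\max_l\|L_{l,\cdot}\|^2+O(n^{-1/4}\log n)$, and $\|\tilde Y\|=O(1)$.
\end{proof}

This is the only use of Assumption~\ref{ass:L}.

\subsubsection*{Step 2: one new column}

The matrix $zI_n-K_0$ is the Schur complement of the first block in
\begin{align*}
\mathcal A(z)=\begin{bmatrix}\eB^{-1}I_p&-W\\-W^\H&(z-d)I_n-H\end{bmatrix}.
\end{align*}
Let $-h_j\in\mathbb C^{p+j-1}$ be the part of column $p+j$ of $\mathcal A(z)$ above the diagonal. Let $\mathcal F_j$ be generated by $W_j$ and the leading $j\times j$ block of $B$, and set
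\begin{align*}
\Sigma=\eS I_p\oplus\sigma I_n .
\end{align*}
When $\Sigma$ is combined with a smaller matrix, it stands for its leading block of that size.

\begin{lemma}\label{lem:column}
Conditionally on $\mathcal F_{j-1}$, on $\Omega_{j-1}$, and for any $\mathcal F_{j-1}$-measurable matrix $A$,
\begin{gather*}
\EE h_j=0,\qquad\EE h_jh_j^\H=\frac1p\Sigma^{1/2}\big(I+O(n^{-2/5})\big)\Sigma^{1/2},\\
h_j^\H Ah_j-\EE[h_j^\H Ah_j]=O_q\big(n^{-1}\|A\|_F\big).
\end{gather*}
In particular, $u^\H h_j=O_q(n^{-1/2}\|u\|)$ for any $\mathcal F_{j-1}$-measurable vector $u$.
\end{lemma}

\begin{proof}
Let $U=W_{j-1}$ and $D=\diag(\mathring B_{ij})_{i<j}$. Then $w_j$, $D$ and $\mathcal F_{j-1}$ are independent, and
\begin{align*}
h_j=Jw_j,\qquad J=\begin{bmatrix}I_p\\DU^\H\end{bmatrix},\qquad JJ^\H=\begin{bmatrix}I_p&UD\\DU^\H&DU^\H UD\end{bmatrix}.
\end{align*}
So $h_j$ is centered, with covariance $\frac{\eS}p\EE JJ^\H=\frac{\eS}p\big(I_p\oplus\eB(1-\eB)\diag(\|w_i\|^2)_{i<j}\big)$, as claimed.

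As $\|J\|^2\le1+\kappa^2$, (F1) applied to $\sqrt p\,w_j$ gives $h_j^\H Ah_j=\frac{\eS}p\tr AJJ^\H+O_q(\|A\|_F/n)$. The trace is a constant plus a linear form plus a quadratic form in the entries of $D$. The coefficients of these two forms have Euclidean norms at most $2\kappa\|A\|_F$ and $\kappa^2\|A\|_F$. By (F2) and (F1), the trace is within $O_q(\|A\|_F)$ of its mean. The last claim is the case $A=uu^\H$.
\end{proof}

\subsubsection*{Step 3: constant pivots}

Fix a number $g$ and put $a=a(g)$, $z=\varphi(g)$. Starting from $A_0=a^{-1}I_p$, define for $j=1,\dots,n$
\begin{align}\label{eq:rec}
\boxed{\;N_j=\Big(A_{j-1}+\frac gp\Sigma\Big)^{-1},\qquad
A_j=\begin{bmatrix}A_{j-1}+\frac gp\Sigma&-h_j\\-h_j^\H&g^{-1}+h_j^\H N_jh_j\end{bmatrix}.\;}
\end{align}
The corner entry is chosen so that the pivot, that is, the Schur complement of the first block, equals $g^{-1}$. Let $R_j=A_j^{-1}$. Pad $R_j$, $N_j$ and $h_j$ with zeros to dimension $p+n$, and let $e_j$ be the $(p+j)$-th basis vector. Block inversion and the resolvent identity give
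\begin{align}\label{eq:update}
R_j=N_j+g(N_jh_j+e_j)(h_j^\H N_j+e_j^\H),\qquad N_j=R_{j-1}-\frac gpN_j\Sigma R_{j-1}.
\end{align}

The final matrix $A_n$ agrees with $\mathcal A(z)$ off the diagonal. Its first $p$ diagonal entries equal $a^{-1}+g\eS n/p$, which tends to $\eB^{-1}$. Its $(p+j)$-th diagonal entry is $g^{-1}+h_j^\H N_jh_j+g\sigma(n-j)/p$. By the definition of $\varphi$,
\begin{align}\label{eq:delta}
\|A_n-\mathcal A(z)\|\le\max_j|\delta_j|+o(1),\qquad\text{where }\delta_j=h_j^\H N_jh_j-\eS a-g\sigma\frac jp .
\end{align}

For Theorem~\ref{th:Q} we take $g^{-1}=\imath\eta$ with $\eta$ a large constant, which keeps all inverses bounded. Indeed, consider any matrix of the form
\begin{align}\label{eq:form}
\begin{bmatrix}\alpha I_p&-U\\-U^\H&\imath\eta I-H'+D\end{bmatrix},\qquad|\alpha|\ge1,\quad H'\text{ Hermitian},\quad\|U\|,\|D\|\le C .
\end{align}
The Schur complement of its first block is within $C+C^2$ of $\imath\eta I-H'$, so has an inverse of norm $O(1/\eta)$. The inverse of \eqref{eq:form} is therefore $(\alpha^{-1}I_p\oplus0)+O(1/\eta)$, of norm at most $2$ for $\eta\ge\eta_0(C)$.

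On $\Omega_j$ we have $\|h_i\|^2\le\kappa^2(1+\kappa^2)$ for $i\le j$. If moreover $\|N_i\|\le2$ for $i\le j$, then $A_j$ and $A_j+\frac gp\Sigma$ have the form \eqref{eq:form}, with $\Re\alpha=\eB^{-1}$ and with $C$ independent of $n$, $j$ and $\eta\ge1$. By induction, for $\eta$ large the recursion is well defined and
\begin{align}\label{eq:bounded}
\|R_j\|\le2,\qquad\|N_{j+1}\|\le2\qquad\text{on }\Omega_j .
\end{align}

\subsubsection*{Step 4: the martingale}

Let $\bar R_j=aI_p\oplus gI_j$, padded with zeros. On $\Omega_{j-1}$, \eqref{eq:update} and \eqref{eq:bounded} give $\|N_j-R_{j-1}\|=O(n^{-1})$ and
\begin{align*}
(R_j-\bar R_j)-(R_{j-1}-\bar R_{j-1})=gN_j\Big(h_jh_j^\H-\frac1p\Sigma\Big)N_j+g\big(N_jh_je_j^\H+e_jh_j^\H N_j\big)+O(n^{-2}).
\end{align*}
Thus the shift in \eqref{eq:rec} compensates the covariance of $h_j$. Test this identity against deterministic unit vectors $u,v$. Since $N_j$ is $\mathcal F_{j-1}$-measurable, Lemma~\ref{lem:column} shows that the result has conditional mean $O(n^{-7/5})$ and centered part
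\begin{align*}
O_q\big(n^{-1}+n^{-1/2}|u^\H e_j|+n^{-1/2}|v^\H e_j|\big).
\end{align*}
The squares of these bounds sum over $j$ to $O(n^{-1})$. Multiply the $j$-th increment by the $\mathcal F_{j-1}$-measurable factor $1_{\Omega_{j-1}}$ and apply (F2). As $R_0=\bar R_0$,
\begin{align}\label{eq:mart}
1_{\Omega_n}\max_{j\le n}|u^\H(R_j-\bar R_j)v|=O_q(n^{-2/5}).
\end{align}

Applied to the basis vectors, \eqref{eq:mart} gives $\frac1p\tr\Sigma N_j=\eS a+g\sigma j/p+o(1)$, almost surely and uniformly in $j$. By Lemma~\ref{lem:column}, $h_j^\H N_jh_j=\frac1p\tr\Sigma N_j+O_q(n^{-2/5})$ on $\Omega_{j-1}$. Hence $\max_j|\delta_j|\to0$. Since $z=\imath\eta+O(1)$, the matrix $\mathcal A(z)$ also has the form \eqref{eq:form}, and \eqref{eq:delta} gives $\|\mathcal A(z)^{-1}-R_n\|\to0$. Using \eqref{eq:mart} again,
\begin{align}\label{eq:iso}
u^\H\big(\mathcal A(z)^{-1}-\bar R_n\big)v\to0
\end{align}
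almost surely, uniformly over any deterministic family of $O(n)$ pairs of vectors of norm $O(1)$.

\subsubsection*{Step 5: restoring the signal}

Define
\begin{align*}
\mathcal M=\eS\begin{bmatrix}0&M\\M^\H&0\end{bmatrix},\qquad\mathcal R=(\mathcal A(z)-\mathcal M)^{-1},\qquad\bar{\mathcal R}=(\bar R_n^{-1}-\mathcal M)^{-1}.
\end{align*}
For $\eta$ large, both inverses have norm at most $2$ on $\Omega_n$, by \eqref{eq:form}. The resolvent identity gives
\begin{align*}
\mathcal R-\bar{\mathcal R}=(I+\bar{\mathcal R}\mathcal M)\big(\mathcal A(z)^{-1}-\bar R_n\big)(I+\mathcal M\mathcal R).
\end{align*}
The left factor is deterministic. The right factor adds to a vector $v$ a bounded combination of the at most $2k$ deterministic eigenvectors spanning the range of $\mathcal M$. So \eqref{eq:iso} holds for $\mathcal R-\bar{\mathcal R}$ as well, with the same uniformity. The singular value decomposition of a test matrix $\Theta$ then shows that $\mathcal R\leftrightarrow\bar{\mathcal R}$.

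The lower right blocks of $\mathcal R$ and $\bar{\mathcal R}$ are $(zI_n-\tilde K)^{-1}$ and $(g^{-1}I_n-\eS^2aM^\H M)^{-1}$. We have $\Im z>0$, $\|K-\tilde K\|\to0$ and $\|M^\H M-c_0^{-1}V\mathcal LV^\H\|\to0$. Therefore, for all large $\eta$,
\begin{align}\label{eq:large}
\boxed{\;Q(\varphi(g))\leftrightarrow-\big[g^{-1}I_n-c_0^{-1}\eS^2a(g)V\mathcal LV^\H\big]^{-1},\qquad g=\frac1{\imath\eta}.\;}
\end{align}
This is \eqref{eq:Qbar} with $m(z)=-g$.

\subsubsection*{Step 6: analytic continuation}

The points $\varphi(1/(\imath\eta))$, for large rational $\eta$, accumulate in the upper half-plane $\mathbb C^+$. By \eqref{eq:large} and Vitali's theorem, $\frac1n\tr Q$ and $V^\H QV$ converge on $\mathbb C^+$, almost surely, to deterministic analytic functions $m$ and $\Lambda$. By Helly's theorem, $m$ is the Stieltjes transform of a measure $\nu$ of mass at most one. The mass equals one because $-zm(z)=g\varphi(g)\to1$ as $\eta\to\infty$. The identities
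\begin{align}\label{eq:ident}
\varphi(-m(z))=z,\qquad\big[m(z)^{-1}I_k+c_0^{-1}\eS^2a(-m(z))\mathcal L\big]\Lambda(z)=I_k
\end{align}
hold at the above points, hence as identities of meromorphic functions. By the first, $-m(z)$ is never a pole of $\varphi$, so the bracket is finite. By the second, the bracket is invertible. Thus $\bar Q$ is well defined and equals $m(I_n-VV^\H)+V\Lambda V^\H$, which is locally bounded uniformly in $n$. Vitali's theorem applied to $\tr\Theta(Q-\bar Q)$ proves \eqref{eq:Qbar} on $\mathbb C^+$, and taking adjoints gives the lower half-plane.

If a disc centered at a real point contains no eigenvalue of $K$ for large $n$, the same applications of Vitali's theorem and of \eqref{eq:ident} are valid on the union of $\mathbb C^+$ and this disc. This covers real $z$.

Finally, $\varphi$ has a simple pole at $0$, so it is injective near $0$. Every Stieltjes transform tends to $0$ at $\imath\infty$. Two Stieltjes transforms solving \eqref{eq:m} therefore agree far up the imaginary axis, and hence everywhere. \qed

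\subsection{Proof of Theorem~\ref{th:spikes}}

\subsubsection*{Step 1: the right edge}

On $(0,c_0/(\eS\eB))$, the function $\varphi$ is strictly convex and tends to $+\infty$ at both ends. Let $g_*$ be its minimizer and $x_*=\varphi(g_*)$. Note that
\begin{align}\label{eq:phiprime}
\varphi'(g)=-g^{-2}+c_0^{-1}\big(\sigma+\eS^2a(g)^2\big).
\end{align}

\begin{lemma}\label{lem:edge}
Almost surely, $\limsup_n\lambda_{\max}(K_0)\le x_*$ and $\|H\|=O(1)$.
\end{lemma}

\begin{proof}
Run \eqref{eq:rec} with a real $g\in(0,g_*)$. Since $a>0$ and all pivots are positive, every $A_j$ is positive definite. We claim that $\max_j|\delta_j|\to0$ almost surely.

Granting this, \eqref{eq:delta} shows that for each $\gamma>0$ the matrix $\mathcal A(\varphi(g))+\gamma I$ is positive definite for large $n$. Its Schur complement gives $\lambda_{\max}(K_0)\le\varphi(g)+\gamma(1+\kappa^2)$. Letting $\gamma\downarrow0$ and $g\uparrow g_*$ proves the first assertion, and bounds $H$ from above. Lemma~\ref{lem:column}, and so the whole argument, also holds with $-\mathring B$ in place of $\mathring B$. This bounds $H$ from below.

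To prove the claim we replace \eqref{eq:bounded} by bounds on three traces, in the manner of the differential equation method \citep{wormald1995}. Let
\begin{align*}
T_j=\Sigma^{1/2}R_j\Sigma^{1/2}\succeq0,\qquad\tau_r(j)=\frac1p\tr T_j^r,\qquad\text{so that }\tau_r(0)=(\eS a)^r .
\end{align*}

\emph{One step.} Condition on $\mathcal F_{j-1}$ and write $\tau_r=\tau_r(j-1)$. Suppose that $\Omega_{j-1}$ holds and that $\tau_2,\tau_3=O(1)$. Then $\tau_1=O(1)$ and $\tau_r=O(n^{r/3-1})$ for $r\ge3$. By \eqref{eq:update}, $T\equiv\Sigma^{1/2}N_j\Sigma^{1/2}=T_{j-1}(I+\frac gpT_{j-1})^{-1}$, whence
\begin{align}\label{eq:shift}
\tr T^r=p\tau_r-rg\tau_{r+1}+O(\tau_{r+2}/p).
\end{align}
The error is $O(n^{-1/3})$ for $r\le3$. Write $h_j=\Sigma^{1/2}\xi$ with $\xi$ in the range of $\Sigma$, which is possible because $H=0$ when $\sigma=0$. Put $s_r=\xi^\H T^r\xi$. Lemma~\ref{lem:column} and \eqref{eq:shift} give, for $r\le4$,
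\begin{align}\label{eq:s}
\EE s_r=\tau_r+O(n^{-1/15}),\qquad s_r-\EE s_r=O_q\big((\tau_{2r}/n)^{1/2}\big).
\end{align}
For $r=1,2,3,4$, the last bound is of order $n^{-1/2}$, $n^{-1/3}$, $1$ and $n^{1/3}$ respectively.

By \eqref{eq:update}, $T_j=T+gyy^\H$ with $y=T\xi+\sqrt\sigma e_j$ and $Te_j=0$. Therefore
\begin{align*}
\tr T_j-\tr T&=gs_2+g\sigma,\\
\tr T_j^2-\tr T^2&=2gs_3+g^2(\sigma+s_2)^2,\\
\tr T_j^3-\tr T^3&=3gs_4+3g^2(\sigma+s_2)s_3+g^3(\sigma+s_2)^3 .
\end{align*}
In expectation, the first term of each line cancels the term $-rg\tau_{r+1}$ of \eqref{eq:shift}. So, by \eqref{eq:s}, for $r\le3$ the increment $\tau_r(j)-\tau_r(j-1)$ has centered part $O_q(n^{-2/3})$ and mean $\frac1p(f_r(\tau_2,\tau_3)+O(n^{-1/15}))$, where
\begin{align*}
f_1=g\sigma,\qquad f_2=g^2(\sigma+\tau_2)^2,\qquad f_3=3g^2(\sigma+\tau_2)\tau_3+g^3(\sigma+\tau_2)^3 .
\end{align*}

\emph{All steps.} For $r=2,3$, let $\bar\tau_r$ solve $\bar\tau_r'=f_r(\bar\tau_2,\bar\tau_3)$ with $\bar\tau_r(0)=\tau_r(0)+\gamma$, where $\gamma>0$. Explicitly,
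\begin{align*}
(\sigma+\bar\tau_2(s))^{-1}=(\sigma+\eS^2a^2+\gamma)^{-1}-g^2s .
\end{align*}
Since $\varphi'(g)<0$, \eqref{eq:phiprime} shows that for small $\gamma$ the function $\bar\tau_2$ stays finite slightly beyond $s=c_0^{-1}$. So does $\bar\tau_3$, whose equation is linear.

Let $\mathcal E_j\in\mathcal F_j$ be the event that $\Omega_j$ holds and that $\tau_r(i)\le\bar\tau_r(i/p)$ for $r=2,3$ and all $i\le j$. Multiply the $j$-th increments by $1_{\mathcal E_{j-1}}$. By (F2), the partial sums of their centered parts are $O_q(n^{-1/6})$. Hence, almost surely and uniformly in $j\le n$,
\begin{align}\label{eq:ode}
\tau_r(j)=\tau_r(0)+\frac1p\sum_{i<j}f_r(\tau_2(i),\tau_3(i))+o(1)\qquad\text{on }\mathcal E_{j-1},\quad r=1,2,3 .
\end{align}
The functions $f_r$ and $\bar\tau_r$ are nondecreasing. For $r=2,3$, the right side is thus at most
\begin{align*}
\tau_r(0)+\int_0^{j/p}\bar\tau_r'(s)\,ds+o(1)=\bar\tau_r(j/p)-\gamma+o(1).
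\end{align*}
By induction on $j$, $\mathcal E_n$ holds for all large $n$. Now \eqref{eq:ode} with $r=1$ gives $\tau_1(j)=\eS a+g\sigma j/p+o(1)$. By \eqref{eq:s}, $h_j^\H N_jh_j=s_1=\tau_1(j-1)+o(1)$ uniformly in $j$. This proves the claim.
\end{proof}

\subsubsection*{Step 2: the eigenvalues}

What remains is the usual reduction of a spiked model to a $k\times k$ matrix \citep[cf.][]{bgn2011}. For $t>0$, put $g=g(t)=c_0/(\eS\eB(1+\eS t))$. This is a decreasing bijection onto $(0,c_0/(\eS\eB))$. Substitution gives $c_0^{-1}\eS^2ga(g)=1/t$, $\varphi(g)=G(t)$ and, from \eqref{eq:phiprime},
\begin{align*}
-g^2\varphi'(g)=1-\frac{c_0}{\eS^2t^2}-\frac{c_0(1-\eB)}{\eB(1+\eS t)^2}=\frac{\eS^2F(t)}{t^2(1+\eS t)^2}.
\end{align*}
So $\Gamma$ is the only positive root of $F$, $g(\Gamma)=g_*$, and $G$ increases from $x_*$ to $\infty$ on $[\Gamma,\infty)$. Since $g'(t)=-\eS g/(1+\eS t)$, we also have
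\begin{align}\label{eq:zeta}
g\,t\,G'(t)=\frac{\eS^3F(t)}{t(1+\eS t)^3}.
\end{align}

Let $[V,V_\perp]$ be unitary and $K_\perp=V_\perp^\H KV_\perp$. As $MV_\perp=0$, Lemmas~\ref{lem:reduction} and~\ref{lem:edge} give $\limsup\lambda_{\max}(K_\perp)\le x_*$ and $\|K\|=O(1)$. By interlacing, $\nu$ has compact support in $(-\infty,x_*]$. The identity $m(\varphi(g))=-g$ therefore extends from small imaginary $g$ to all small $g\neq0$, and then along $(0,g_*)$. Consequently $m'(\varphi(g))=-1/\varphi'(g)\to\infty$ as $g\uparrow g_*$, so $x_*$ lies in the support of $\nu$. In particular, $\liminf\lambda_j\ge x_*$ for every fixed $j$.

The Schur complement
\begin{align*}
\mathcal S(z)=V^\H(zI_n-K)V-V^\H KV_\perp(zI-K_\perp)^{-1}V_\perp^\H KV
\end{align*}
equals $-(V^\H Q(z)V)^{-1}$ on $\mathbb C^+$. It is bounded, for large $n$, on each compact subset of $\mathbb C\setminus(-\infty,x_*]$. By Vitali's theorem and \eqref{eq:ident},
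\begin{align*}
\mathcal S(G(t))\to g^{-1}\big(I_k-t^{-1}\mathcal L\big)\qquad\text{for }t>\Gamma .
\end{align*}
Suppose that $t>\Gamma$ is not an eigenvalue of $\mathcal L$. For large $n$, $G(t)I-K_\perp$ is positive definite, so $G(t)I_n-K$ and $\mathcal S(G(t))$ have the same number of negative eigenvalues. Thus $K$ has as many eigenvalues above $G(t)$ as $\mathcal L$ has above $t$. Together with $\liminf\lambda_j\ge x_*$, this proves $\lambda_j\to\rho_i$ for $j\in\mathcal J_i$.

\subsubsection*{Step 3: the eigenvectors}

In the variable $t>\Gamma$, the deterministic equivalent reads
\begin{align}\label{eq:Qt}
\bar Q(G(t))=-g\,t\,\big(tI_n-V\mathcal LV^\H\big)^{-1}.
\end{align}

Suppose that $\ell_i>\Gamma$. By Step~2, the eigenvalues indexed by $\mathcal J_i$ tend to $\rho_i$ and all others stay away from it. For small fixed $\eta>0$ we therefore have, in operator norm,
\begin{align*}
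-\imath\eta\,Q(\rho_i+\imath\eta)=\hat{\mathcal V}_i\hat{\mathcal V}_i^\H+O(\eta)+o(1),\qquad
-\imath\eta\,\bar Q(\rho_i+\imath\eta)=\zeta_iV\Pi_iV^\H+O(\eta).
\end{align*}
The second relation follows from \eqref{eq:Qt} and \eqref{eq:zeta}. Apply Theorem~\ref{th:Q} and let $\eta\downarrow0$.

Suppose now that $\ell_i\le\Gamma$. The matrix $\bar Q(z)$ is normal, with one eigenvalue $m_\ell(z)$ for each $\ell\in\{0,\ell_1,\dots,\ell_{\bar k}\}$. Each $m_\ell$ is a limit of functions $v^\H Qv$ with $\|v\|=1$, hence the Stieltjes transform of a finite measure. By \eqref{eq:Qt}, this measure has no mass just to the right of $x_*$, and its mass at $x_*$ is
\begin{align*}
\lim_{t\downarrow\Gamma}\,g\,t\,\frac{G(t)-G(\Gamma)}{t-\ell}=0 .
\end{align*}
For $\ell=\Gamma$ this uses $G'(\Gamma)=0$. It follows that $\eta\|\bar Q(x_*+\imath\eta)\|\to0$ as $\eta\downarrow0$, uniformly in $n$. Let $j\in\mathcal J_i$ and $\Theta\succeq0$ with $\tr\Theta\le1$. Since $\lambda_j\to x_*$, Theorem~\ref{th:Q} gives
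\begin{align*}
\limsup_n\hat v_j^\H\Theta\hat v_j\le\limsup_n\eta\,\Im\tr\Theta Q(x_*+\imath\eta)\le\limsup_n\eta\|\bar Q(x_*+\imath\eta)\| .
\end{align*}
So $\hat v_j^\H\Theta\hat v_j\to0$. Every test matrix is a bounded combination of four such matrices, and hence $\hat{\mathcal V}_i\hat{\mathcal V}_i^\H\leftrightarrow0$. \qed

\subsection{Proof of Theorem~\ref{th:nec}}

Section~\ref{sec:proof1} proves \eqref{eq:Qbar} for the resolvent of $\tilde K$ without Assumption~\ref{ass:L}. Suppose that it also holds for $K$. Then $\tr V^\H(K-zI_n)^{-1}V$ and $\tr V^\H(\tilde K-zI_n)^{-1}V$ have the same limit. They are Stieltjes transforms of measures of mass $k$, whose supports are bounded by Lemma~\ref{lem:edge} and the first part of Lemma~\ref{lem:reduction}. Comparing second moments,
\begin{align}\label{eq:second}
\|KV\|_F^2-\|\tilde KV\|_F^2\to0 .
\end{align}

We now compute this difference directly, with limits taken in probability. Let $E=M\odot\mathring S=Y-\tilde Y$, so that $\|E\|_F\le\|M\|_F=O(1)$. We claim that
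\begin{align*}
EV,\qquad E^\H WV,\qquad EW^\H MV,\qquad EK_0V
\end{align*}
all tend to zero in Frobenius norm. First, $\EE\|EV\|_F^2\le k\max_i\|M_{\cdot,i}\|^2\to0$. Next, condition on $S$ and $B$. The entries of $W$ are independent and centered with variance at most $1/p$, so the second and third matrices have mean squared norm $O(1/p)$. The off-diagonal entries $B_{ij}w_i^\H w_j$ of $K_0$ are centered with variance at most $1/p$, and are uncorrelated for distinct pairs $\{i,j\}$. Their contribution to $EK_0V$ thus has mean squared norm $O(1/p)$ too. The diagonal of $K_0$ is $\eS bI_n+o(1)$ and contributes $\eS bEV+o(1)$. This proves the claim.

Since $\tilde K=K_0+\eB\eS(W^\H M+M^\H\tilde Y)$ and $M^\H=VV^\H M^\H$, the claim gives $E\tilde KV\to0$. By Lemma~\ref{lem:reduction}, $K=\tilde K+\eB(Y^\H E+E^\H\tilde Y)+o(1)$, so the claim also gives
\begin{align*}
KV=\tilde KV+\eB\eS E^\H MV+o(1).
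\end{align*}
The inner product of $E^\H MV$ and $\tilde KV$ is $\tr(V^\H M^\H E\tilde KV)$, which tends to zero. Hence \eqref{eq:second} forces $\|E^\H MV\|_F\to0$. This variable is bounded by a constant, so
\begin{align*}
\EE\|E^\H MV\|_F^2=\frac{\eS(1-\eS)}{p^2}\sum_{l=1}^p\|L_{l,\cdot}\|^4\to0,
\end{align*}
which implies Assumption~\ref{ass:L}. \qed

\end{document}
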